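\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern,a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb R}
\newcommand\Q{\mathbb Q}
\newcommand\F{\mathbb F_2}
\newcommand\PP{\mathcal P}
\newcommand\LKR{\textsf{LK}$^p(\R)$}
\newcommand\DPLL{\textsf{DPLL}$(\mathcal T)$}
\newcommand\calls{\mathsf{calls}}
\newcommand\sepa{\mathsf{sep}}
\newcommand\lit{\mathsf{lit}_{\PP}}
\newcommand\Init{\mathsf{Init}}
\newcommand\Store{\mathsf{Store}}
\newcommand\Select{\mathsf{Select}}
\newcommand\Release{\mathsf{Release}}
\newcommand\Pol{\mathsf{Pol}}
\newcommand\cut{\mathsf{cut}}
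\newcommand\NP{\mathsf{NP}}
\newcommand\coNP{\mathsf{coNP}}
\newcommand\poly{\mathsf{poly}}
\DeclareMathOperator\sgn{sign}

\begin{document}
\title{Counting procedure calls modulo real arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The focussed sequent calculus \textsf{LK}$^p(\mathcal T)$ of Farooque and
Graham-Lengrand~\cite{FGL13} closes branches by calling a decision procedure,
and with cuts it simulates \DPLL~\cite{NOT06,FLM12}. We ask how many calls a
refutation needs when $\mathcal T$ is nonlinear real arithmetic and
quantifier-free cuts may bring in arbitrary new polynomials. This is the number
of theory lemmas needed by an SMT solver that may use new atoms~\cite{RKG18}
but may not define new variables. Without new atoms, exponential lower bounds
are known~\cite{HHK15}.

We show that, for every unsatisfiable clause set, this number is polynomially
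related to the nondeterministic circuit complexity of a Boolean separation
problem attached to the clause set. It follows that the number of calls is
bounded by a polynomial in the numbers of variables and literal occurrences,
whatever the degrees and coefficients, if and only if
$\coNP\subseteq\NP/\poly$. In particular, any superpolynomial lower bound would
prove $\NP\neq\coNP$. These results bound neither the size of the new
polynomials nor the propositional part of the proof.

For linear input the bound is unconditional and efficient. From any list of
linear atoms we compute, in polynomial time, a set of theory lemmas that
excludes all their inconsistent truth assignments. The lemmas use no new
variables. Their atoms are nonlinear and are given by straight-line programs.

Finally, we restrict cuts to literals, as in the system that \cite{FGL13}
proposes for \DPLL. With new polynomials of unrestricted size, every
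unsatisfiable clause set with $n$ variables and $N$ literal occurrences is then
refuted in $O(n2^nN)$ inferences. For $N\geq 2^{2\sqrt n}$ this is optimal up
to a factor $2^{O(\sqrt n\log n)}$.
\end{abstract}

\tableofcontents
\newpage

\section{\texorpdfstring{\LKR}{LKp(R)}: Definitions}

This section instantiates the quantifier-free part of the calculus
of~\cite{FGL13} with real arithmetic, and defines the quantity to be studied.

\begin{definition}[Literals and clauses]
An \emph{atom} is an expression $f>0$ or $f=0$, where $f$ is a polynomial with
integer coefficients. A \emph{literal} $l$ is an atom or the negation of an
atom, and $l^\perp$ is the opposite literal. We write $\mathcal A\models_\R$
when no real point satisfies the set of literals $\mathcal A$.

\emph{Formulae} are built from literals with the positive connectives
$\wedge^+,\vee^+,\top^+,\bot^+$ and the negative connectives
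$\vee^-,\wedge^-,\bot^-,\top^-$. Negation $A^\perp$ exchanges these two lists
in order. A \emph{clause} of length $r$ is a formula
$l_1\vee^-(\cdots\vee^-(l_r\vee^-\bot^-))$. A \emph{theory lemma} is a clause
that holds at every real point.

A \emph{valuation} assigns truth values to atoms with no regard to arithmetic.
A finite clause set $\varphi$ is \emph{unsatisfiable} if no real point
satisfies it, and \emph{propositionally unsatisfiable} if no valuation does.
Its \emph{size} $|\varphi|$ is the number of its clauses plus the sum of their
lengths. Degrees and coefficients do not contribute to it.
\end{definition}

\begin{notation}
Throughout, $\varphi$ is an unsatisfiable clause set in the variables
$x_1,\ldots,x_n$, with $n\geq1$, and $p=(p_1,\ldots,p_m)$ lists the distinct
polynomials of its atoms. Thus $m\leq|\varphi|$.
\end{notation}

\begin{definition}[Refutations and calls]
A \emph{polarisation set} $\PP$ is a finite set of literals with no opposite
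pair. Its members are \emph{positive}, their opposites are \emph{negative}, and
the other literals are \emph{unpolarised}. A compound formula has the polarity
of its main connective. We write $\lit(\Gamma)$ for $\PP\cap\Gamma$. The set
$\PP;A$ is $\PP\cup\{A\}$ if $A$ is an unpolarised literal, and $\PP$
otherwise.

A \emph{refutation} of $\varphi$ is a proof-tree of $\varphi\vdash^\emptyset$
built with the rules of Figure~\ref{fig:rules}. A \emph{call} is an occurrence
of $(\Init_1)$ or $(\Init_2)$ whose tested set contains no opposite pair of
literals. We write $\calls(\varphi)$ for the least number of calls in a
refutation of $\varphi$.
\end{definition}

\begin{figure}[ht]
\begin{gather*}
\frac{\Gamma\vdash[A]\quad\Gamma\vdash[B]}{\Gamma\vdash[A\wedge^+B]}\qquad
\frac{\Gamma\vdash[A_i]}{\Gamma\vdash[A_1\vee^+A_2]}\qquad
\frac{}{\Gamma\vdash[\top^+]}\\[5pt]
(\Init_1)\ \frac{\lit(\Gamma),l^\perp\models_\R}{\Gamma\vdash[l]}\
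  l\text{ positive}\qquad
(\Release)\ \frac{\Gamma\vdash A}{\Gamma\vdash[A]}\ A\text{ not positive}\\[5pt]
\frac{\Gamma\vdash A,\Delta\quad\Gamma\vdash B,\Delta}
     {\Gamma\vdash A\wedge^-B,\Delta}\qquad
\frac{\Gamma\vdash A,B,\Delta}{\Gamma\vdash A\vee^-B,\Delta}\qquad
\frac{\Gamma\vdash\Delta}{\Gamma\vdash\bot^-,\Delta}\qquad
\frac{}{\Gamma\vdash\top^-,\Delta}\\[5pt]
(\Store)\ \frac{\Gamma,A^\perp\vdash^{\PP;A^\perp}\Delta}{\Gamma\vdash A,\Delta}\
  A\text{ a literal or positive}\\[5pt]
(\Select)\ \frac{\Gamma,A^\perp\vdash[A]}{\Gamma,A^\perp\vdash}\
  A\text{ not negative}\qquad
(\Init_2)\ \frac{\lit(\Gamma)\models_\R}{\Gamma\vdash}\\[5pt]
(\Pol)\ \frac{\Gamma\vdash^{\PP;l}}{\Gamma\vdash}\
  \lit(\Gamma),l^\perp\models_\R\qquad
(\cut)\ \frac{\Gamma\vdash A,\Delta\quad\Gamma\vdash A^\perp,\Delta}
             {\Gamma\vdash\Delta}
\end{gather*}
\caption{System \LKR\ with $(\Pol)$ and $(\cut)$. An unmarked $\vdash$ stands
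for $\vdash^\PP$.}
\label{fig:rules}
\end{figure}

The refutations that we construct never use $(\Pol)$, so it makes no difference
whether its side-condition is counted as a call.

\begin{lemma}[Calls and theory lemmas]\label{lem:calls}
$\calls(\varphi)$ is the least cardinality of a set $\Lambda$ of theory lemmas
such that $\varphi\cup\Lambda$ is propositionally unsatisfiable. The lemmas can
be taken in the variables $x_1,\ldots,x_n$.
\end{lemma}
\begin{proof}
Given a refutation, negate the set tested by each call to get a theory lemma.
Say that a valuation satisfies a sequent if it falsifies a formula on the left
or satisfies one on the right. By induction on the proof-tree, a valuation that
satisfies these lemmas satisfies every sequent, so it falsifies $\varphi$.

Conversely, let $\Lambda$ be of least cardinality, so that none of its members
contains an opposite pair. Cut on each $L\in\Lambda$ in turn.
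\begin{itemize}
\item In the premiss $\Gamma\vdash L$, decompose $L$ and store its literals.
Their opposites become positive, and one call by $(\Init_2)$ closes the branch.
\item In the premiss $\Gamma\vdash L^\perp$, apply $(\Store)$ to reach
$\Gamma,L\vdash^\emptyset$.
\end{itemize}
From $\varphi,\Lambda\vdash^\emptyset$, cut on every atom and store it. Each
branch falsifies a clause $C$ of $\varphi\cup\Lambda$. Focussing on $C^\perp$
closes it with occurrences of $(\Init_1)$ that are not calls.

Finally, replacing the other variables by $0$ preserves both the validity of
the lemmas and propositional unsatisfiability.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:calls}, $\calls(\varphi)$ is the same for every complete
propositional engine, for instance for resolution with new theory literals as
defined by Robere, Kolokolova and Ganesh~\cite{RKG18}. Hadarean, Horn and
King~\cite{HHK15} bound it from below when only the input atoms are allowed.
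Solvers for nonlinear arithmetic~\cite{JdM12} do create new polynomials, through
cylindrical algebraic decomposition, and their number grows with the degrees.
The idea of counting only non-propositional axioms and extracting a circuit
from them was used for modal logics by Hrube\v s~\cite{Hru07}.
\end{remark}

\section{Fans and separators}

In this section we define the Boolean problem attached to $\varphi$, and show
that a refutation with few calls solves it. The underlying fact is that, on
suitable families of $2^n$ points, the sign of a polynomial can only be a
parity.

\begin{definition}[Tables]
A \emph{row} is a tuple of bits $(z,b,a_1,\ldots,a_n)$. It denotes the function
\[\{\pm1\}^n\to\{-1,0,1\},\qquad
s\mapsto\varepsilon s^a=\varepsilon\prod_c s_c^{a_c},\]
where $\varepsilon=0$ if $z=1$, and $\varepsilon=(-1)^b$ otherwise.

A \emph{table} $\theta$ is a list of $m$ rows
$(z_j,b_j,a_{j1},\ldots,a_{jn})$. For each $s$ it gives a vector $\theta(s)$ of
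$m$ signs. Reading these as the signs of $p_1,\ldots,p_m$ gives a valuation of
the atoms of $\varphi$. The table \emph{avoids} $\varphi$ if this valuation
falsifies $\varphi$ for every $s$.
\end{definition}

\begin{definition}[Fans]
A table $\theta$ is a \emph{fan} of $p$ if, for every finite set $Q$ of
polynomials, there are points $y_s\in\R^n$, indexed by $s\in\{\pm1\}^n$, such
that
\begin{enumerate}
\item $\sgn p(y_s)=\theta(s)$ for every $s$;
\item for every $f\in Q$, the function $s\mapsto\sgn f(y_s)$ is denoted by some
row.
\end{enumerate}
\end{definition}

This is an elementary version of the fans of real algebra~\cite{Bro91,ABR96}.
The next lemma is the usual way to produce them.

\begin{lemma}[Dominant monomials]\label{lem:dominant}
Let $Q$ be a finite set of convergent real power series in $d$ variables. There
are points $u\in\R^d$ with positive coordinates, arbitrarily close to $0$, such
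that for each $f\in Q$ the function $s\mapsto\sgn f(s_1u_1,\ldots,s_du_d)$ has
the form $\varepsilon s^a$.
\end{lemma}
\begin{proof}
Take positive reals $\omega_1,\ldots,\omega_d$ that are linearly independent
over $\Q$, and put $u_c=\delta^{\omega_c}$. A nonzero $f$ has a unique term
$\alpha u^e$ of least weight $\omega\cdot e$. Hence
$f(s_1u_1,\ldots,s_du_d)=\delta^{\omega\cdot e}(\alpha s^e+o(1))$ as
$\delta\to0^+$.
\end{proof}

Since $\varphi$ is unsatisfiable, every fan of $p$ avoids $\varphi$. The
following definition therefore makes sense.

\begin{definition}[Separators]
A \emph{separator} for $\varphi$ is a nondeterministic Boolean circuit, with
gates of fan-in at most two, that accepts every fan of $p$ and accepts only
tables that avoid $\varphi$. We write $\sepa(\varphi)$ for the least size of a
separator.
\end{definition}

\begin{lemma}[From refutations to separators]\label{lem:lower}
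$\sepa(\varphi)$ is bounded by a fixed polynomial in
$\calls(\varphi)+n+|\varphi|$.
\end{lemma}
\begin{proof}
Take $\Lambda$ as in Lemma~\ref{lem:calls}, of least cardinality. Then
$\Lambda$ is contained in a minimal propositionally unsatisfiable subset of
$\varphi\cup\Lambda$. By Tarsi's lemma~\cite{AL86}, such a subset has fewer
atoms than clauses. So $\Lambda$ has fewer than $\calls(\varphi)+|\varphi|$
atoms.

On input $\theta$, the circuit guesses a row for each polynomial of $\Lambda$
that is not in $p$. It then checks that every lemma is true for every $s$.
Writing $s_c=(-1)^{\sigma_c}$, the falsity of a literal is an affine equation in
$\sigma\in\F^n$, possibly $0=0$ or $0=1$. So the check for one lemma says that a
linear system has no solution, which Gaussian elimination decides.

A fan is accepted: guess the rows given by the points $y_s$, at which all the
lemmas hold. Conversely, if $\theta$ is accepted then each valuation
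$\theta(s)$ extends to one that satisfies $\Lambda$, and so falsifies
$\varphi$.
\end{proof}

\section{Existence of charts}

For the converse we must make the signs of polynomials carry the computation of
a separator. This section splits $\R^n$ into $O(n^2)$ regions on which that is
possible.

\begin{definition}[Charts]
A set $B\subseteq\R^n$ is a \emph{chart of rank $d$} for $p$ if it has a finite
partition into \emph{pieces}, a table for each piece, and polynomials $t_c$ and
$r_{jc}$ (for $1\leq c\leq d$ and $1\leq j\leq m$) without zeros on $B$, such
that:
\begin{enumerate}
\item[(C1)] every union of pieces is of the form $B\cap\{q>0\}$ for some
polynomial $q$;
\item[(C2)] on a piece whose table has rows $\varepsilon_js^{a_j}$, we have
\[\sgn r_{jc}=(\sgn t_c)^{a_{jc}}\qquad\text{and}\qquad
\sgn p_j=\varepsilon_j\prod_{c=1}^d\sgn r_{jc};\]
\item[(C3)] the table of every piece is a fan of $p$.
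\end{enumerate}
\end{definition}

The number of pieces is not bounded. What matters is that $t_c$ and $r_{jc}$
are common to all of them.

\begin{notation}
A \emph{decision tree} is a finite binary tree whose internal nodes test atoms.
The \emph{cell} of a node is the set of points that reach it.
\end{notation}

\begin{theorem}[Charts]\label{th:charts}
For every $p$ there is a decision tree such that the cell of each leaf is a
chart for $p$ of some rank $d\leq n$, with at most $d+1$ leaves of rank $d$.
\end{theorem}
\begin{proof}
It suffices to prove the following claim.
\begin{quote}
Let $Z\subseteq\mathbb A^n_\Q$ be Zariski closed of dimension at most $d$. There
are a closed $Z'\subseteq Z$ of dimension less than $d$ and polynomials
$h_0,\ldots,h_{d-1}$ such that, for $0\leq i\leq d$,
\[B_i=\{x\in(Z\setminus Z')(\R)\mid
h_0(x)\leq0,\ldots,h_{i-1}(x)\leq0,\ h_i(x)>0\}\]
is a chart of rank $d$. The last inequality is omitted when $i=d$.
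\end{quote}
Indeed, start with $Z=\mathbb A^n_\Q$ and $d=n$. Membership of $Z'(\R)$ is
tested by one atom, the vanishing of a sum of squares. Outside $Z'$, test
$h_0,h_1,\ldots$ in turn. Inside $Z'$, repeat with $Z'$ and $d-1$. When $d=0$
the set $Z'$ is empty and no test is needed. We prove the claim in six steps.

\begin{enumerate}
\item \emph{Resolution.}
Remove from $Z$ a closed subset of dimension less than $d$, so that what
remains, $U$, is smooth of pure dimension $d$, and each $p_j$ is either
identically zero or nowhere zero on each component of $U$. If $U$ is empty,
take $Z'=Z$. Otherwise, by Hironaka's theorem~\cite{Hir64}, $U$ is a dense open
subset of a smooth projective $\Q$-scheme $X$ such that $D=X\setminus U$ is a
divisor with simple normal crossings.

We may assume that $D=D_1+\cdots+D_d$, where each $D_c$ is smooth, possibly
disconnected or empty. To arrange this, call \emph{old} the strict transforms of
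the original components of $D$. For $c=d,d-1,\ldots,2$, blow up the locus where
$c$ old components meet. At that stage no $c+1$ of them meet, so the centre is
a disjoint union of strata. The exceptional divisor is then smooth, normal
crossings are preserved, and afterwards no $c$ old components meet. At the end,
let $D_c$ be the strict transform of the exceptional divisor of stage $c$, and
let $D_1$ be the union of the old components.

Let $E_{jc}$ be the union of the components of $D_c$ along which the rational
function $p_j$ has finite odd order. Below, $E$ ranges over the divisors $D_c$
and $E_{jc}$.

\item \emph{Regular functions.}
The set $X(\R)$ is a compact $d$-manifold, possibly empty. Let $\mathcal R$ be
the ring of rational functions on $X$, defined over $\Q$, that are regular at
every real point. Embed $X$ in a projective space with coordinates $w_i$, and
put $\Sigma=\sum_i w_i^2$. The functions $w_iw_k/\Sigma$ separate real points.
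By the Stone--Weierstrass theorem, $\mathcal R$ is dense in the continuous
functions on $X(\R)$.

The ideal sheaf of $E$ is generated by finitely many forms of a common even
degree. Dividing them by a power of $\Sigma$ gives a finite set
$\mathcal G_E\subseteq\mathcal R$. At a real point $\xi$, the ideal of $E$ in
the local ring is principal. So one member $g_E^\xi$ of $\mathcal G_E$
generates it, and divides the other members there.

\item \emph{The table at a point.}
Fix $\xi\in X(\R)$. Write $g_c$ for $g_{D_c}^\xi$ and
$I=\{c\mid\xi\in D_c\}$. Put $a_{jc}=1$ if $c\leq d$ and $\xi\in E_{jc}$, and
$a_{jc}=0$ otherwise. In the local ring at $\xi$,
\begin{equation}\label{eq:local}
g_{E_{jc}}^\xi=\alpha_{jc}\,g_c^{a_{jc}}\quad(c\leq d)
\qquad\text{and}\qquad
p_j=\beta_j\prod_{c\in I}g_c^{e_{jc}},
\end{equation}
where $\alpha_{jc}$ is a unit, $\beta_j$ is a unit or zero, and $e_{jc}$ is an
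integer congruent to $a_{jc}$ modulo $2$. Let $\theta^\xi$ be a table with
these exponents $a_{jc}$ and with $\varepsilon_j=\sgn\beta_j(\xi)$. Choose an
open neighbourhood $O_\xi\subseteq X(\R)$ on which \eqref{eq:local} holds, the
$\alpha_{jc}$ and $\beta_j$ are regular and of constant sign, and all quotients
$g/g_E^\xi$ with $g\in\mathcal G_E$ are regular. On $O_\xi$, the zero set of
$g_E^\xi$ is then $E(\R)$.

The table $\theta^\xi$ is a fan. Indeed, there are analytic coordinates
$u_1,\ldots,u_d$ centred at $\xi$ with $u_c=g_c$ for $c\in I$. Every polynomial
is regular on $U$, so near $\xi$ it is a convergent power series divided by a
monomial. Apply Lemma~\ref{lem:dominant} to the numerators of any finite set of
polynomials, and let $y_s$ be the point with coordinates
$(s_1u_1,\ldots,s_du_d)$. It lies in $U(\R)\subseteq\R^n$, and
$\sgn p(y_s)=\theta^\xi(s)$ by~\eqref{eq:local}.

\item \emph{A cover with $d+1$ colours.}
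Triangulate $X(\R)$ so finely that the open star of each vertex of the
barycentric subdivision lies in some $O_\xi$. These stars cover $X(\R)$. For
fixed $i$, the stars of the barycentres of $i$-simplices are pairwise disjoint.
Shrink the stars to compact subsets, called \emph{blocks}, whose interiors
still cover $X(\R)$. For each block fix a $\xi$ such that $O_\xi$ contains it.
Let $K_i$ be the disjoint union of the blocks that come from $i$-simplices.

Shrinking once more and using step 2, choose $h_0,\ldots,h_d\in\mathcal R$ such
that $h_i<0$ outside $K_i$ and the sets $\{h_i>0\}$ cover $X(\R)$.

\item \emph{Gluing.}
Fix $i$. For each set of blocks of $K_i$, step 2 gives some $q\in\mathcal R$
that is positive on these blocks and negative on the other blocks of $K_i$.

Now fix $E$ and choose a sign $\pm1$ for each block of $K_i$. For
$g\in\mathcal G_E$, consider the function on $K_i$ that equals the chosen sign
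on the blocks with $g_E^\xi=g$, and $0$ on the others. It is continuous, so we
can approximate it by some $\lambda_g\in\mathcal R$. Put
$f=\sum_g\lambda_g\,g$. On each block the quotients $g/g_E^\xi$ are bounded. So
if the approximations are close enough, $f/g_E^\xi$ has the chosen sign
throughout each block.

Define $t_c$ by this construction for $E=D_c$, with all signs $+1$. Define
$r_{jc}$ by it for $E=E_{jc}$, with the signs of the $\alpha_{jc}$. These
functions have no zeros on $K_i\cap U(\R)$. By~\eqref{eq:local}, they satisfy
the equations of (C2), with the table $\theta^\xi$, on the part of each block
that lies in $U(\R)$.

\item \emph{Return to polynomials.}
We have chosen finitely many rational functions $h_i$, $q$, $t_c$, $r_{jc}$.
Each is a quotient $f/f'$ of integer polynomials, where $f'$ vanishes
identically on no component of $U$. Let $Z'$ consist of $Z\setminus U$ and the
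zeros in $U$ of all these denominators. It is closed and of dimension less than
$d$. On $(Z\setminus Z')(\R)$ we may replace $f/f'$ by $ff'$, which has the
same sign. Then $B_i\subseteq K_i$, and we take as pieces of $B_i$ its nonempty
intersections with the blocks of $K_i$. Step 5 gives (C1) and (C2), and step 3
gives (C3).\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Descriptions of semialgebraic sets whose length depends only on the dimension
go back to Br\"ocker and Scheiderer~\cite{Bro91,Sch89}. Resolution of
singularities is used to separate semialgebraic sets in~\cite{AAB99}, and the
coloured cover of step 4 is a standard tool of dimension theory.
Grigoriev~\cite{Gri00} locates a point in an arrangement by testing products of
the given polynomials, at a cost that depends on the number of sign conditions.
Because of the approximations, Theorem~\ref{th:charts} comes with no bound on
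degrees.
\end{remark}

\section{The number of calls}

We can now determine $\calls(\varphi)$ up to a polynomial, and then say exactly
when it is always small.

\subsection{Calls and circuits}

\begin{theorem}[Characterisation]\label{th:main}
There is a constant $\kappa$ such that, for every unsatisfiable clause set
$\varphi$ in $n\geq1$ real variables,
\[\calls(\varphi)\leq\kappa\,n^2\bigl(\sepa(\varphi)+n|\varphi|\bigr)
\qquad\text{and}\qquad
\sepa(\varphi)\leq\bigl(\calls(\varphi)+n+|\varphi|\bigr)^\kappa .\]
\end{theorem}
\begin{proof}
The second inequality is Lemma~\ref{lem:lower}. For the first, take a smallest
separator. Let $\Psi$ be the usual set of $O(\sepa(\varphi))$ propositional
clauses saying that all its gates are computed correctly and that its output is
$1$. The variables of $\Psi$ are the bits of the table, the guessed bits and
the gates.

Take the tree of Theorem~\ref{th:charts}. Consider a leaf with chart $B$ of
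rank $d$, and let $\gamma$ be the conjunction of the literals on its branch. By
(C3), we can choose for each piece an assignment that satisfies $\Psi$ and
extends the table of that piece. By (C1), for each variable $v$ there is an atom
$\langle v\rangle$ which, within $B$, holds exactly on the pieces whose
assignment makes $v$ true.

Put $R_{j0}=1$ and $R_{jc}=r_{j1}\cdots r_{jc}$. By these choices and (C2), the
following hold at every point of $B$, for $1\leq j\leq m$ and $1\leq c\leq d$:
\begin{enumerate}
\item the clauses of $\Psi$, with $\langle v\rangle$ in place of each $v$;
\item $(r_{jc}>0)\leftrightarrow\bigl(\neg\langle a_{jc}\rangle\vee(t_c>0)\bigr)$;
\item $R_{j0}>0$, \ and \
$(R_{jc}>0)\leftrightarrow\bigl((R_{j,c-1}>0)\leftrightarrow(r_{jc}>0)\bigr)$;
\item $(p_j=0)\leftrightarrow\langle z_j\rangle$, \ and \
$(p_j>0)\leftrightarrow\bigl(\neg\langle z_j\rangle\wedge
((R_{jd}>0)\leftrightarrow\neg\langle b_j\rangle)\bigr)$.
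\end{enumerate}
Together they are propositionally equivalent to $O(\sepa(\varphi)+nm)$ clauses
$C$, and each $\neg\gamma\vee C$ is a theory lemma. Let $\Lambda$ collect these
lemmas over the at most $(n+1)(n+2)/2$ leaves.

Consider a valuation that satisfies $\Lambda$. It selects a branch of the tree,
so it satisfies some $\gamma$, and hence the corresponding formulae 1--4. The
values of $\langle z_j\rangle$, $\langle b_j\rangle$ and
$\langle a_{jc}\rangle$ form a table $\theta$. By 1, the separator accepts
$\theta$, so $\theta$ avoids $\varphi$. Put $s_c=-1$ if $c\leq d$ and the
valuation falsifies $t_c>0$, and $s_c=1$ otherwise. By 2 and 3, the valuation
satisfies $R_{jd}>0$ exactly when $s^{a_j}=1$. By 4, it therefore agrees with
$\theta(s)$ on the atoms of $\varphi$, and so it falsifies $\varphi$. We
conclude with Lemma~\ref{lem:calls}.
\end{proof}

\begin{remark}
The first inequality only requires the circuit to accept the tables
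$\theta^\xi$ from the proof of Theorem~\ref{th:charts}. The theorem thus remains
true if separators are defined with these tables, which are read off
resolutions of singularities, in place of all fans.
\end{remark}

\subsection{Polynomially many calls}

\begin{theorem}[Polynomial bounds]\label{th:conp}
The following are equivalent:
\begin{enumerate}
\item there is a polynomial in $n+|\varphi|$ that bounds $\calls(\varphi)$ for
all unsatisfiable $\varphi$, of whatever degrees and coefficients;
\item $\coNP\subseteq\NP/\poly$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume 2. Whether $\theta$ avoids $\varphi$ is a $\coNP$ question about
$\theta$ and the clauses of $\varphi$, in which each polynomial $p_j$ is
represented just by its index $j$. This input has length polynomial in
$n+|\varphi|$. A nondeterministic circuit for the question, with the clauses
fixed, is a separator. Theorem~\ref{th:main} gives 1.

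Assume 1, and fix $k\geq1$. Let $\mathcal C$ be the set of the $O(k^3)$
propositional clauses of length at most $3$ on variables $v_1,\ldots,v_k$. List
the unsatisfiable subsets of $\mathcal C$ as $\psi_1,\ldots,\psi_L$, and put
$\pi(y)=\prod_{i=1}^L(y-i)$. By interpolation, choose for each
$C\in\mathcal C$ an integer polynomial $f_C(y)$ such that $f_C(i)>0$ if
$C\in\psi_i$ and $f_C(i)<0$ otherwise. Adding multiples of $\pi$, we make the
$f_C$ distinct. Let $C(x)$ be $C$ with $x_i>0$ in place of $v_i$, and put
\[\varphi_k=\{\pi(y)=0\}\cup\{\neg(f_C(y)>0)\vee C(x)\mid C\in\mathcal C\}.\]
This clause set has $k+1$ variables and size $O(k^3)$. It is unsatisfiable,
since a solution with $y=i$ would satisfy $\psi_i$. By 1 and
Lemma~\ref{lem:lower}, it has a separator of size polynomial in $k$.

For $\psi\subseteq\mathcal C$, define a table $\theta_\psi$ as follows. The row
of $\pi$ denotes $0$ and the row of $x_i$ denotes $s_i$. The row of $f_C$
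denotes the constant $1$ if $C\in\psi$, and the constant $-1$ otherwise.
\begin{itemize}
\item If $\psi$ is satisfiable, $\theta_\psi$ does not avoid $\varphi_k$, so it
is rejected.
\item If $\psi=\psi_i$, then $\theta_\psi$ is a fan, by
Lemma~\ref{lem:dominant} applied to the polynomials $f(x,i)$ for $f\in Q$. So
it is accepted.
\end{itemize}
Hence the unsatisfiability of $3$-CNFs has nondeterministic circuits of
polynomial size.
\end{proof}

\begin{corollary}[Lower bounds]\label{cor:barrier}
If $\calls(\varphi)$ is superpolynomial in the bit-length of $\varphi$ on some
family of unsatisfiable clause sets, then $\coNP\not\subseteq\NP/\poly$, and in
particular $\NP\neq\coNP$.
\end{corollary}
\begin{proof}
Such a family contradicts statement 1 of Theorem~\ref{th:conp}.
\end{proof}

\begin{remark}
The polynomials of $\varphi_k$ have exponential degree. We therefore do not
claim the converse of Corollary~\ref{cor:barrier}.
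\end{remark}

\section{Linear arithmetic}

When the input atoms are linear, no complexity assumption is needed and the
lemmas can be computed efficiently. We follow the plan of
Theorem~\ref{th:main}, but replace the resolution of singularities by a
comparison of orders of magnitude.

\begin{notation}
Let $\ell_1,\ldots,\ell_m$ be integer polynomials of degree at most one, and put
$\ell_0=1$ and $J=\{0,\ldots,m\}$. We also view each $\ell_j$ as a linear form
on $\R^{n+1}$, identifying $x\in\R^n$ with $(1,x)$. Let $A$ be the largest
absolute value of a coefficient, and let $H=(n+2)!\,A^{n+1}$. Put
\[w_{jk}(x)=\frac{2\ell_j(x)\ell_k(x)}{\ell_j(x)^2+\ell_k(x)^2}\in[-1,1],\]
with value $0$ when the denominator vanishes.
\end{notation}

\begin{definition}[Profiles]
A \emph{profile} is a set $Z\subseteq J$ together with a set of \emph{edges}
$(j,k,e)\in J^2\times\{\pm1\}$. A vector $\sigma\in\{-1,0,1\}^J$ \emph{fits} it
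if $Z=\{j\mid\sigma_j=0\}$ and $\sigma_j\sigma_k=e$ for every edge. Its
\emph{classes} are the connected components of the undirected graph that the
edges form on $J\setminus Z$.

The profile is \emph{good} if some $\sigma$ fits it and the classes can be
listed as $G_1,\ldots,G_r$ so that, for each $i$, there is $y_i\in\R^{n+1}$
with
\[\ell_k(y_i)=0\ \text{ for }k\in Z\cup G_1\cup\cdots\cup G_{i-1},
\qquad\sgn\ell_j(y_i)=\sigma_j\ \text{ for }j\in G_i.\]
Two fitting vectors agree up to one sign per class, so the choice of $\sigma$
is irrelevant.

For $x\in\R^n$ and $\tau>0$, the profile $\Pi(x,\tau)$ has
$Z=\{j\mid\ell_j(x)=0\}$, and has the edge $(j,k,e)$ exactly when
$e\,w_{jk}(x)>\tau$.
\end{definition}

\begin{lemma}[Good profiles]\label{lem:profiles}\strut
\begin{enumerate}
\item Given the $\ell_j$ and a profile, goodness is decidable in polynomial
time.
\item If $\sigma$ fits a good profile and $\sigma_0=1$, then
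$\sigma=\sgn\ell(x)$ for some $x\in\R^n$.
\item If $0<\tau<1/H$, then $\Pi(x,\tau)$ is good for every $x\in\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Find a fitting $\sigma$, if there is one, by propagating signs along
edges. Use linear programming~\cite{Kha79} to find a class that can come last,
remove it, and repeat. Deleting classes from a correct list leaves a correct
list of the remaining ones, so this greedy search succeeds exactly when the
profile is good.

\item Choose the $y_i$ for this $\sigma$ and put $y=\sum_i\lambda^iy_i$. For
$j\in G_i$, the leading term of $\ell_j(y)$ in $\lambda$ is
$\lambda^i\ell_j(y_i)$. So $\sgn\ell(y)=\sigma$ for large $\lambda$. Divide $y$
by $\ell_0(y)>0$.

\item The vector $\sgn\ell(x)$ fits. For $j,k\notin Z$, let $\rho\leq1$ be the
ratio of the smaller to the larger of $|\ell_j(x)|$ and $|\ell_k(x)|$. Then
$|w_{jk}|=2\rho/(1+\rho^2)$, which increases with $\rho$ and is at least
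$\rho$. So the classes are intervals in the ordering by $|\ell_j(x)|$, and
$\rho<1/H$ when $j$ and $k$ lie in different classes. List the classes in
increasing order.

Put $S=Z\cup G_1\cup\cdots\cup G_{i-1}$ and $\mu=\max_{k\in S}|\ell_k(x)|$,
with $\mu=0$ if $S$ is empty. Apply Cramer's rule to a maximal nonsingular
submatrix of the matrix of the forms $(\ell_k)_{k\in S}$. It gives
$y\in\R^{n+1}$ with $\ell_k(y)=\ell_k(x)$ for all $k\in S$, whose coordinates
are at most $(n+1)!\,A^n\mu$ in absolute value. For $j\in G_i$ we get
$|\ell_j(y)|\leq H\mu<|\ell_j(x)|$. So $y_i=(1,x)-y$ is as required.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Complete sets of lemmas]\label{th:linear}
There is a polynomial-time algorithm which, given $\ell_1,\ldots,\ell_m$ with
coefficients in binary, outputs a set $\Lambda$ of theory lemmas in the same
variables with the following property. Every valuation that satisfies $\Lambda$
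agrees with some point of $\R^n$ on all the atoms $\ell_j>0$ and $\ell_j=0$.
The polynomials of $\Lambda$ are nonlinear, and are given by division-free
straight-line programs.
\end{theorem}
\begin{proof}
We describe the programs with divisions. These are eliminated, at a constant
factor in length, by computing a numerator $f$ and a denominator $f'$ for each
value. The product $ff'$ has the right sign wherever no division by zero occurs.

\begin{enumerate}
\item \emph{Zeros.}
Let $S_r$ be the $r$-th elementary symmetric polynomial in
$\ell_0^2,\ldots,\ell_m^2$, with $S_{m+2}=0$. For $1\leq r\leq m+1$, the
conjunction $\gamma_r=(S_r>0)\wedge\neg(S_{r+1}>0)$ says that exactly $r$ of
the $\ell_j$ are nonzero. We put the lemmas $S_1>0$ and $\neg(S_{m+2}>0)$ in
$\Lambda$, so every valuation that satisfies $\Lambda$ satisfies some
$\gamma_r$.

Fix $r$. Let $\zeta_j$ be the $r$-th elementary symmetric polynomial in the
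$\ell_k^2$ with $k\neq j$, divided by $S_r$. Where $\gamma_r$ holds, $\zeta_j$
is $1$ if $\ell_j=0$ and is $0$ otherwise. There, $w_{jk}$ equals
$2\ell_j\ell_k/(\ell_j^2+\ell_k^2+\zeta_j)$, whose denominator is positive.

\item \emph{A threshold with a margin.}
Put $M=(m+1)^2+1$, $\eta=1/(2MH)$, and $\tau_i=(2i-1)\eta<1/H$ for
$1\leq i\leq M$. Let $v^i_{jke}=(e\,w_{jk}-\tau_i)/2\in[-1,1]$, and let
$\gamma_{ri}$ be the atom expressing
\[\prod_{j,k,e}(v^i_{jke})^2>(\eta/2)^{4M}.\]
At any point, one of the $M$ disjoint intervals $(\tau_i-\eta,\tau_i+\eta)$
contains none of the $M-1$ numbers $|w_{jk}|$. For this $i$, all $2(M-1)$
numbers $|v^i_{jke}|$ are at least $\eta/2$. So
$\neg\gamma_r\vee\gamma_{r1}\vee\cdots\vee\gamma_{rM}$ is a theory lemma, and
we put it in $\Lambda$.

Now fix $i$ too. Where $\gamma_r\wedge\gamma_{ri}$ holds, the bits of
$\Pi(x,\tau_i)$ are the signs of the functions $2\zeta_j-1$ and $v^i_{jke}$.
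Their absolute values lie in $[(\eta/2)^{2M},1]$.

\item \emph{Running a circuit.}
The polynomial $g(u)=(3u-u^3)/2$ is odd. It satisfies $u\leq g(u)\leq1$ on
$[0,1]$, and $g(u)\geq1.09\,u$ on $[0,0.9]$. So polynomially many iterations of
$g$ bring the absolute values from step 2 into $[0.9,1]$ without changing
signs.

Read positive as true. If $|u|,|u'|\in[0.9,1]$, then $(1-u-u')/3$ represents
the NAND of $u$ and $u'$ and has absolute value in $[1/4,1]$. A constant number
of iterations of $g$ brings it back into $[0.9,1]$.

By Lemma~\ref{lem:profiles}(1), we can build in polynomial time a NAND circuit
that decides goodness. We thus obtain, for each of its wires, an atom which
gives the value of that wire on input $\Pi(x,\tau_i)$ wherever
$\gamma_r\wedge\gamma_{ri}$ holds. Write $\langle j\in Z\rangle$ and
$\langle j,k,e\rangle$ for the atoms of the input wires.

\item \emph{The remaining lemmas.}
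For each $r$ and $i$, we put in $\Lambda$ the clauses saying that
$\gamma_r\wedge\gamma_{ri}$ implies each of the following:
\begin{itemize}
\item every gate is computed correctly, and the output is true;
\item $\langle j\in Z\rangle\leftrightarrow(\ell_j=0)$;
\item $\langle j,k,1\rangle\rightarrow((\ell_j>0)\leftrightarrow(\ell_k>0))$;
\item $\langle j,k,-1\rangle\rightarrow
((\ell_j>0)\leftrightarrow\neg(\ell_k>0))$.
\end{itemize}
They are theory lemmas by step 3 and Lemma~\ref{lem:profiles}(3). We also add
$\ell_0>0$ and, for each $j$, $\neg(\ell_j>0)\vee\neg(\ell_j=0)$.
\end{enumerate}
A valuation that satisfies $\Lambda$ determines a sign vector $\sigma$ with
$\sigma_0=1$. It satisfies some $\gamma_r\wedge\gamma_{ri}$, and the
corresponding input atoms describe a good profile. No edge of a good profile
meets $Z$, so the clauses of step 4 show that $\sigma$ fits it. We conclude
with Lemma~\ref{lem:profiles}(2).
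\end{proof}

\begin{corollary}[Linear clause sets]
If all the atoms of an unsatisfiable clause set $\varphi$ are linear, then
$\calls(\varphi)$ is bounded by a fixed polynomial in the bit-length of
$\varphi$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:linear} and Lemma~\ref{lem:calls}.
\end{proof}

\begin{remark}
Complete sets of linear lemmas are produced by Fourier--Motzkin
elimination~\cite{Str02} or by enumeration~\cite{CMSS26}, and these methods can
produce exponentially many. Theorem~\ref{th:linear} achieves polynomial size at
the price of atoms of exponential degree. A polynomial-time algorithm of the
same kind for quadratic input would place the existential theory of the reals
in $\NP$. The restoration of signals in step 3 is an idea of von
Neumann~\cite{vN56}.
\end{remark}

\section{The system with cuts on literals}

So far only calls have been counted. In this last section we count all
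inferences, in the system that~\cite{FGL13} proposes for simulating \DPLL.

\begin{definition}[DPLL refutations]
A refutation is a \emph{DPLL refutation} if, in each occurrence of $(\cut)$,
the formula $A$ is a literal and $\Delta$ is empty. The literal need not occur
in $\varphi$, and its polynomial may have any size.
\end{definition}

\begin{theorem}[Upper bound]\label{th:upper}
Every unsatisfiable clause set $\varphi$ in $n\geq1$ real variables has a DPLL
refutation with $O(n2^n|\varphi|)$ inferences.
\end{theorem}
\begin{proof}
Extend each leaf of rank $d$ in Theorem~\ref{th:charts} by testing
$t_1>0,\ldots,t_d>0$. This gives at most
$\sum_{d=0}^n(d+1)2^d=n2^{n+1}+1$ cells. By (C2), the atoms of $\varphi$ are
constant on the intersection of such a cell with a piece. Assign to each
nonempty intersection a clause of $\varphi$ that it falsifies. By (C1), one
atom tests whether the assigned clause is a given $C$. Make these tests for
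each $C$ in turn. Below each cell there is now one leaf per clause $C$, all of
whose points falsify $C$, and one empty leaf. Remove any test that repeats an
earlier one on its branch.

Translate each test into a cut followed by $(\Store)$ in both premisses. A leaf
becomes a sequent $\varphi,\mathcal M\vdash^{\mathcal M}$, where $\mathcal M$
is the set of literals on its branch. If $\mathcal M\models_\R$, we apply
$(\Init_2)$. Otherwise we focus on $C^\perp$ for the clause $C$ of the leaf. For
each literal $l$ of $C$ we have $\mathcal M,l\models_\R$, so
$l\notin\mathcal M$.
\begin{itemize}
\item If $l^\perp\in\mathcal M$, we close the premiss $[l^\perp]$ with
$(\Init_1)$.
\item Otherwise $l$ is unpolarised, and we close it with $(\Release)$,
$(\Store)$ and $(\Init_2)$.
\end{itemize}
This takes $O(|\varphi|)$ inferences per cell.
\end{proof}

To see that the bound is nearly optimal, we restrict a refutation to a fan. A
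\emph{parity tree} is a decision tree on $\F^n$ that tests affine equations.
The next proof combines the delayer method~\cite{PI00,IS20} with the potential
of Erd\H os and Selfridge~\cite{ES73}. Lower bounds of the form
$2^{(1-\epsilon)n}$ for related systems appear in~\cite{EI25}.

\begin{lemma}[A hard cover]\label{lem:cover}
Let $n$ be large, $k=\lceil\sqrt n\rceil$ and $M=n2^k$. There are affine
subspaces $A_1,\ldots,A_M$ of codimension $k$ that cover $\F^n$, with the
following property. If the cell of every leaf of a parity tree lies in some
$A_i$, then the tree has at least $2^{n-O(\sqrt n\log n)}$ leaves with nonempty
cells.
\end{lemma}
\begin{proof}
Put $r=\lfloor n/k\rfloor-2$, so that $n-3k<rk\leq n-2k$. Define each $A_i$ by
$k$ independent uniformly random affine equations, and let $W_i$ be the span of
their linear parts.
\begin{itemize}
\item The $A_i$ fail to cover $\F^n$ with probability at most
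$2^n(1-2^{-k})^M\leq(2/e)^n$.
\item Some $W_i$ has dimension less than $k$ with probability at most
$M2^{k-n}$.
\item Fix $r$ indices and reveal their $rk$ linear parts in turn. Each lies in
the span of the earlier ones with probability at most $2^{-2k}$. So at least
$2k$ of them do with probability at most $2^{n-4k^2}\leq2^{-3n}$. There are at
most $M^r\leq2^{2n}$ choices of indices.
\end{itemize}
So we can fix a cover in which each $W_i$ has dimension $k$, and any $r$ of
them span a space of dimension greater than $rk-2k$.

Take a parity tree as in the statement, and remove the tests that are constant
on their cell. At a node with cell $Y$, let $V$ be the space of linear forms
that are constant on $Y$. Its dimension is the depth of the node. Put
$e_i=k-\dim(W_i\cap V)$. The density $|A_i\cap Y|/|Y|$ is $0$ or $2^{-e_i}$,
and a test lowers $e_i$ by at most one.

Put $b=\lceil\log_2r\rceil<k$ and $h=rk-2k-rb$. Call $i$ \emph{critical} if
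$e_i\leq b$. At depth at most $h$ there are fewer than $r$ critical indices,
since the spaces of $r$ of them would span dimension at most $h+rb=rk-2k$. Let
$\Phi$ be the sum of the densities of the critical $A_i$.

We select nodes down to depth $h$, starting from the root, where no index is
critical.
\begin{itemize}
\item If the test lowers no critical $e_i$, the densities of the critical $A_i$
are unchanged in both children. We select both.
\item Otherwise we select one child in which the sum of these densities does
not increase. It exists because the average over the two children is $\Phi$.
\end{itemize}
An index that becomes critical adds at most $2^{-b}$ to $\Phi$. So
$\Phi\leq(r-1)2^{-b}<1$ at every selected node. No selected node is a leaf,
because $Y\subseteq A_i$ would give $\Phi\geq1$. On any path the second case
occurs at most $rb$ times. Hence at least $2^{h-rb}$ nodes of depth $h$ are
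selected, and $h-rb=n-O(\sqrt n\log n)$.
\end{proof}

\begin{theorem}[Lower bound]
For all large $n$ and all $N\geq2^{2\sqrt n}$, there is an unsatisfiable clause
set in $n$ real variables, of size at most $N$ and degree at most $n$, all of
whose DPLL refutations have at least $N\cdot2^{n-O(\sqrt n\log n)}$ inferences.
\end{theorem}
\begin{proof}
Take the cover of Lemma~\ref{lem:cover}. Let $C_i$ be the clause that has the
literal $-(-1)^bx^a>0$ for each of the $k$ equations $a\cdot\sigma=b$ defining
$A_i$. On the open orthant with signs $(-1)^\sigma$, it is false exactly when
$\sigma\in A_i$. Each $C_i$ is false on a closed set, so every point of $\R^n$
falsifies some $C_i$.

Put $L=\lfloor N/(M(k+3))\rfloor$. For large $n$ we have
$M(k+3)\leq2^{2\sqrt n}$, so $L\geq N2^{-2\sqrt n-1}$. For $1\leq\nu\leq L$,
make a copy of the clauses $C_i$ with $x_1-2\nu$ in place of $x_1$. Add to each
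clause of this copy the literal $x_1\leq2\nu-1$ if $\nu>1$, and the literal
$x_1>2\nu+1$ if $\nu<L$. Let $\varphi$ be the union of the copies. Every point
falsifies the added literals of some copy, so $\varphi$ is unsatisfiable, and
$|\varphi|\leq N$.

In a DPLL refutation of $\varphi$, every context consists of $\varphi$ and
literals. We turn each sub-proof of a sequent $\Gamma\vdash$ into a decision
tree with two properties. First, some leaves are labelled by clauses of
$\varphi$, at most one leaf per occurrence of $(\Select)$. Second, every point
that satisfies the literals of $\Gamma$ reaches a labelled leaf and falsifies
its label. We proceed by induction, according to the last rule.
\begin{itemize}
\item $(\Init_2)$: take a single unlabelled leaf.
\item $(\Pol)$: take the tree of the premiss.
\item $(\cut)$ on $l$: both premisses are obtained by $(\Store)$. Test $l$ and
continue with the tree for $\Gamma,l\vdash$ or for $\Gamma,l^\perp\vdash$.
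\item $(\Select)$ on $C^\perp$, where $C$ is a clause of $\varphi$ or a literal
of $\Gamma$: for each literal $l$ of $C$, the proof reaches
$\Gamma\vdash[l^\perp]$. Either $(\Init_1)$ applies, and the literals of
$\Gamma$ entail $l^\perp$, or $(\Release)$ and $(\Store)$ lead to
$\Gamma,l\vdash$. Test the literals of the second kind in turn, and continue
with the tree of the first one that holds. If none holds, stop at a leaf, and
label it $C$ if $C\in\varphi$. If $C$ is a literal of $\Gamma$, no point that
satisfies the literals of $\Gamma$ reaches this leaf.
\end{itemize}
Consider the tree of the whole refutation, with any extra variables set to $0$.
Fix $\nu$, and apply Lemma~\ref{lem:dominant} to the polynomials of the tree,
expanded at $(2\nu,0,\ldots,0)$. This gives one point in each open orthant
around that centre, at distance less than $1$ from it. On these $2^n$ points
the tree acts as a parity tree. They satisfy all the clauses of the other
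copies, and those that falsify copy $\nu$ of $C_i$ correspond to $A_i$. By
Lemma~\ref{lem:cover}, at least $2^{n-O(\sqrt n\log n)}$ leaves are labelled by
clauses of copy $\nu$. Summing over $\nu$ gives the required number of
occurrences of $(\Select)$.
\end{proof}

\end{document}
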